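\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\CEA}{\operatorname{CEA}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\begin{frontmatter}

\title{Strategy Freedom on Fine Nets of Weights in Claims Problems with Four or More Claimants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rule for claims problems is known to be strategy-free only for a null set of weights.
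We show that, with at least four claimants, this set can nevertheless come within $\delta$ of every point of a given compact set of positive weights.
The rule is homogeneous and has Lipschitz constant $O(1/\delta)$.
With at least six claimants it can also be taken claims monotonic.
If the compact set has interior and $\delta$ is small, the order $1/\delta$ is optimal and three claimants do not suffice.
We also show, for at least four claimants, that the largest fraction of weights for which one rule is $\epsilon$-strategy-free is $\Omega(\epsilon^{3/2})$ and $o(\epsilon)$.
The upper bound comes from the tripod packing problem.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A claims problem asks how to share an endowment among agents who together claim more than there is.
The subject goes back to \cite{ONeill} and is surveyed by \cite{Thomson}.
One instance is a supplier who rations his stock among retailers.
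His choice of rule determines whether they exaggerate their orders \citep{CL}.
\cite{Liu} and \cite{CT} studied this effect for retailers who compete with one another.

\cite{Yamamoto} extracted an axiom from those works.
A rule is \emph{strategy-free}$^w$ if, when the orders are proportional to $w$ and can be filled, no retailer can reduce the others' awards by changing her own order.
The weighted constrained equal awards rule $\CEA^w$ has this property for exactly one weight.
Yamamoto shows that a rule can have it for infinitely many weights, but only for a null set of them (his Corollary~4.8).
A supplier who has misestimated the market shares is therefore unprotected.
Yamamoto proposes a continuous version of the axiom as a remedy, and leaves open how large the remaining incentive to inflate is.

The present article asks how much one rule can achieve within the limit set by the null-set result.
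Let $n$ be the number of claimants, and let $K$ be a compact set of positive weights with nonempty interior.

Our first result, Theorem~\ref{thm:net}, is that the supplier need not locate the shares within $K$ at all, provided that the retailers may round their orders.
For $n\ge4$, one homogeneous rule is exactly strategy-free on a $\delta$-net of $K$, and the least Lipschitz constant of such a rule is $\Theta(1/\delta)$.
For $n\ge6$, claims monotonicity can be added without changing this order.
For $n=3$ and small $\delta$, no rule is strategy-free on a $\delta$-net.
It follows that one rule gives every linear Cournot market with $n\ge 4$ retailers, shares in $K$, and sufficient stock an $O(\delta^2)$-equilibrium within $\delta$ of its unconstrained equilibrium, where total output is normalized to one (Corollary~\ref{cor:cournot}).

Our second result, Theorem~\ref{thm:volume}, concerns retailers who do not round.
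Call a rule $\epsilon$-strategy-free$^w$ if a deviator can take at most a fraction $\epsilon$ of the stock from the others.
A weighted constrained equal awards rule achieves this for a fraction $O(\epsilon^{n-1})$ of all weights.
For every $n\ge4$ we construct a rule that achieves it for a fraction $\Omega(\epsilon^{3/2})$, and we prove that the best possible fraction is $o(\epsilon)$.
We do not close the gap between these bounds.
For a variant with four claimants and no scale invariance, we determine the answer up to constants in terms of the tripod packing number (Proposition~\ref{prop:tripod}).

In our constructions, the leading digits of the orders carry the quantities, and the trailing digits carry a checksum that exposes a deviator.
Several ideas are borrowed.
Identifying a lone deviator from the others' messages is standard in Nash implementation \citep{Maskin}.
That real messages can hide extra information unless mechanisms are regular is familiar from the theory of message spaces \citep{MR}.
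Our claims monotonic rule lets outsiders settle the division within each pair of claimants, an idea due to \cite{CMT}.
The checksum uses polynomials together with their derivatives, as multiplicity codes do \citep{KSY}.
Finally, \cite{HS} found the exponent $3/2$ for lattice packings by semicrosses, the $n$-dimensional tripods.
Our packings must in addition be invariant along the diagonal, because the axiom quantifies over all multiples of a weight.

We fix notation in \S~\ref{sec:prelim}.
In \S~\ref{sec:notions} we recall the retail model and introduce the two notions on which the proofs rest.
The constructions and bounds occupy \S~\ref{sec:main}, and \S~\ref{sec:conclusion} lists open problems.
The Appendix bounds the Hausdorff dimension of compact sets of weights on which a Lipschitz rule is exactly strategy-free.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ with $n\ge3$.
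We write $\norm{\cdot}$ for the $\ell_1$ norm, $e_i$ for the unit vectors, $\one$ for their sum, and $t^+$ for $t\vee0$.
The vectors $v_{-i}$, $v_{-i-j}$, and $v_{-S}$ result from deleting the indicated coordinates of $v$.

A \emph{problem} is a pair $(E,c)\in\R_+\times\R_+^N$, and its \emph{deficit} is $d=(\sum c-E)^+$.
A \emph{rule} $z$ assigns to each problem a vector with $0\le z(E,c)\le c$ and $\sum z(E,c)=E\wedge\sum c$.
The \emph{loss} of claimant $i$ is $c_i-z_i(E,c)$, so the losses add up to $d$.

\begin{defi}
A rule $z$ is
\begin{enumerate}
\item \emph{homogeneous} if $z(tE,tc)=tz(E,c)$ for all $t>0$;
\item \emph{claims monotonic} if $z_i(E,c)$ is nondecreasing in $c_i$ for each $i$;
\item \emph{$L$-Lipschitz} if $\norm{z(E,c)-z(E,c')}\le L\norm{c-c'}$ for all $E,c,c'$.
\end{enumerate}
\end{defi}

The \emph{proportional rule} is $P(E,c)=(1-\theta)c$, where $\theta=d/\sum c$, and $\theta=0$ if $d=0$.
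It is homogeneous and $2$-Lipschitz.

A \emph{weight} is a point of the open simplex $\Delta=\{w\in\R_{++}^N\mid\sum w=1\}$.
For a positive vector $x$, let $[x]=x/\sum x$.
For $W\subseteq\Delta$, put
\[
W_E=\{\lambda w\mid w\in W,\ 0\le\lambda\le E\},\qquad \cone W=\bigcup_{E\ge0}W_E .
\]
We call $W\subseteq \Delta$ a \emph{$\delta$-net} of $K$ if every point of $K$ is within $\delta$ of a point of $W$.

\begin{defi}[\citealp{Yamamoto}]
A rule $z$ is \emph{strategy-free}$^w$ if
\[
z_{-i}(E,(c_i,\lambda w_{-i}))=\lambda w_{-i}
\]
for all $i\in N$, $0\le\lambda\le E$, and $c_i\ge0$.
It is \emph{strategy-free on $W$} if it is strategy-free$^w$ for all $w\in W$.
\end{defi}

The original definition omits the claims $c_i<E-\sum\lambda w_{-i}$, for which the equation is automatic.

We shall use logarithmic coordinates.
Let $H=\{g\in\R^N\mid g_n=0\}$ and $\omega(g)=[e^g]$, where the exponential is taken coordinatewise.
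The map $\omega$ is a diffeomorphism from $H$ onto $\Delta$.
On each compact set it therefore changes distances and volumes by bounded factors.
Implied constants depend only on $n$ and on the compact set under discussion, if any.

A set of integer triples is \emph{$2$-comparable} if, of any two of its members, one is strictly larger in at least two coordinates.
Let $\tau(m)$ be the largest size of a $2$-comparable subset of $\{1,\dots,m\}^3$.
Determining $\tau$ is a form of Stein's tripod packing problem.
Cutting the cube into subcubes gives $\tau(km)\le k^3\tau(m)$.

\begin{fact}[{\citealp{Tiskin}; see also \citealp[Proposition~1.10]{GL}}]\label{fact:tripod}
We have $\tau(m)=o(m^2)$.
\end{fact}

\section{New notions}\label{sec:notions}

\subsection{Motivating model}\label{sec:model}

A supplier with stock $E$ announces a rule $z$.
The retailers submit orders $c$, and retailer $i$ earns $\pi_i(z(E,c))$.
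They know one another's payoffs, but the supplier does not.
In a \emph{linear Cournot market},
\[
\pi_i(y)=y_i\Bigl(\sigma_i-\sum y\Bigr),
\]
where $\sigma_i$ is the demand intercept less the unit cost of $i$.
We assume that the equilibrium $c^*$ without rationing is positive.
The first-order conditions then read $\sigma_i=c_i^*+\sum c^*$, so each positive vector is the equilibrium of exactly one such market.

Suppose that $E\ge\sum c^*$.
If $z$ is strategy-free$^{[c^*]}$, then $c^*$ remains an equilibrium under rationing.
There are two ways to ask for less.
We may ask for exact strategy-freedom at a weight near $[c^*]$, which leads to nets.
We may also ask for approximate strategy-freedom at $[c^*]$ itself, which we now define.

\subsection{Diversion and separation}

\begin{defi}
For a rule $z$, a positive vector $x$, and a weight $w$, let
\[
D^\circ_z(x)=\sup\frac1E\sum_{j\ne i}\bigl(x_j-z_j(E,(c_i,x_{-i}))\bigr),
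\qquad
D_z(w)=\sup_{\lambda>0}D^\circ_z(\lambda w).
\]
The first supremum is over $i\in N$, $E\ge\sum x$, and $c_i\ge0$.
We call $D_z(w)$ the \emph{diversion} at $w$, and we say that $z$ is \emph{$\epsilon$-strategy-free}$^w$ if $D_z(w)\le\epsilon$.
\end{defi}

Strategy-freedom is the case $\epsilon=0$.
The first part of the next lemma is a quantitative form of Yamamoto's lemma on bad pairs (his Lemma~4.7).

\begin{lem}\label{lem:basic}
Let $z$ be a rule, $i\ne j$, and $a,b>0$.
\begin{enumerate}
\item If $x,y$ are positive and $y-x=ae_i-be_j$, then
\[
a\wedge b\le\Bigl(\sum x\vee\sum y\Bigr)\bigl(D^\circ_z(x)+D^\circ_z(y)\bigr).
\]
\item If $g,g'\in H\cap[-M,M]^N$ and $g'-g\in ae_i-be_j+\R\one$, then
\[
a\wedge b\le C_M\bigl(D_z(\omega(g))+D_z(\omega(g'))\bigr),
\]
where $C_M$ depends only on $M$ and $n$.
\item If $z$ is $L$-Lipschitz, then $D_z$ is $(L+1)$-Lipschitz.
\end{enumerate}
\end{lem}

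\begin{proof}
For the first part, take $E=\sum x\vee\sum y$ and $c=x+ae_i=y+be_j$.
The deficit is $a\wedge b$.
The claimants other than $i$ lose at most $ED^\circ_z(x)$ in total, and $i$ loses at most $ED^\circ_z(y)$.

For the second, write $g'-g=ae_i-be_j+t\one$.
A coordinate other than $i,j$ shows that $|t|\le2M$.
Apply the first part to $e^g$ and $e^{g'-t\one}$, whose coordinates lie in $[e^{-3M},e^{3M}]$.

For the third, note that the vector of losses is $(L+1)$-Lipschitz in the claims and that $\lambda\le E$.
\end{proof}

Thus, between two protected profiles, one order cannot rise and another fall while the rest stay fixed.
Our constructions need a stable version of this condition.

\begin{defi}
Let $2\le r<n$ and $L\ge1$.
A set $X\subseteq\R^N$ is \emph{$(r,L)$-separated} if
\begin{equation}\label{eq:sep}
v_i\le L\bigl(v_j^++\norm{v_{-S}}\bigr)
\end{equation}
for all $v\in X-X$, all $S\subseteq N$ with $|S|=r$, and all distinct $i,j\in S$.
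\end{defi}

Separation is preserved by dilations, and it can be checked in logarithmic coordinates.

\begin{lem}\label{lem:log}
Let $G\subseteq H\cap[-M,M]^N$.
If $G+\R\one$ is $(r,L)$-separated, then $\cone\omega(G)$ is $(r,2e^{4M}L)$-separated.
\end{lem}

\begin{proof}
Let $v=y-x$, where $x=\lambda e^g$, $y=\mu e^{g'}$, and $g,g'\in G$.
We may assume $\lambda\vee\mu=1$.
If $\lambda\wedge\mu\le e^{-2M}/2$, then $e^{-M}/2\le|v_k|\le e^M$ for every $k$, which suffices.
Otherwise all coordinates of $x$ and $y$ lie in $[e^{-3M}/2,e^M]$.
By the mean value theorem, each $v_k$ is then $\log y_k-\log x_k$ times a number in this interval.
Now apply (\ref{eq:sep}) to the difference of $\log y,\log x\in G+\R\one$.
\end{proof}

\section{Main results}\label{sec:main}

We first turn separated sets into rules.

\begin{lem}\label{lem:rule}
Let $W\subseteq\Delta$ be nonempty and compact, $\epsilon\ge0$, and $L\ge1$.
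Suppose that
\begin{equation}\label{eq:weak}
v_i\wedge(-v_j)\le\epsilon+L\norm{v_{-i-j}}\qquad(v\in W_1-W_1,\ i\ne j).
\end{equation}
Then some homogeneous $O(L)$-Lipschitz rule is $\epsilon$-strategy-free$^w$ for all $w\in W$.
In particular, this holds with $\epsilon=0$ if $\cone W$ is $(2,L)$-separated.
\end{lem}

\begin{proof}
Let $\kappa=2L+2$.
Given a problem with deficit $d$, put
\[
\rho_i=\min_{x\in W_E}\norm{c_{-i}-x_{-i}},\qquad b_i=(d-\epsilon E-\kappa\rho_i)^+ .
\]
If $b_i>0$ and $x$ attains $\rho_i$, then $c_i-x_i\ge d-\rho_i$, because $\sum x\le E$.
Hence $b_i\le c_i$.

Suppose that also $b_j>0$ for some $j\ne i$.
Let $y$ attain $\rho_j$, and let $v=y-x$.
Both $v_i$ and $-v_j$ are at least $d-\rho_i-\rho_j$, and $\norm{v_{-i-j}}\le\rho_i+\rho_j$.
So (\ref{eq:weak}), scaled by $E$, gives
\[
d-\epsilon E\le(L+1)(\rho_i+\rho_j)\le\kappa(\rho_i\vee\rho_j),
\]
which contradicts $b_i,b_j>0$.

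Hence at most one $b_i$ is positive, $\sum b\le d$, and $z(E,c)=P(E,c-b)$ is a rule.
It is homogeneous and $O(L)$-Lipschitz.
If $c_{-i}=x_{-i}$ with $x\in W_E$, then $b_i=(d-\epsilon E)^+$ is a largest coordinate of $b$, so $b_{-i}=0$.
The other claimants lose at most the remaining deficit $d-b_i\le\epsilon E$.
\end{proof}

Under this rule, a claimant may be singled out abruptly as her claim grows, so her award may fall.
\cite{CT} require claims monotonicity of every rule.
We can meet this requirement if separation holds with one more coordinate deleted.
The idea is to start from proportional losses and to shift loss within each pair of claimants according to the claims outside the pair.

\begin{lem}\label{lem:mono}
Let $W\subseteq\Delta$ be nonempty and compact, and let $\cone W$ be $(3,L)$-separated.
Then some homogeneous, claims monotonic, $O(L)$-Lipschitz rule is strategy-free on $W$.
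\end{lem}

\begin{proof}
Let $\kappa=2L+2$.
Given a problem and $i\ne j$, write $R=\sum c_{-i-j}$ and
\[
\Lambda(t)=\Bigl(t-\frac{Et}{t+R}\Bigr)^+\quad(t>0),\qquad\Lambda(0)=0 .
\]
This is the joint loss of $i$ and $j$ under the proportional rule when they claim $t$ in total.
The function $\Lambda$ is convex and nondecreasing, and
\begin{equation}\label{eq:Lambda}
\Lambda(t)\le(t+R-E)^+,\qquad\Lambda(c_i+c_j)=\theta c_i+\theta c_j .
\end{equation}
For $x\in W_E$, put
\[
f_{ij}(x)=\Lambda\bigl(c_i+(c_j\wedge x_j)\bigr)-\theta c_i-\kappa\norm{c_{-i-j}-x_{-i-j}} .
\]
The \emph{transfer} from $i$ to $j$ is $u_{ij}=\max_{x\in W_E}f_{ij}(x)^+$.
Define
\[
z_i(E,c)=(1-\theta)c_i+\sum_{j\ne i}(u_{ji}-u_{ij}).
\]
This function is homogeneous and $O(L)$-Lipschitz, and $\sum z=E\wedge\sum c$.
By (\ref{eq:Lambda}),
\begin{equation}\label{eq:cap}
0\le u_{ij}\le\theta c_j .
\end{equation}
With $\rho=\norm{c_{-i-j}-x_{-i-j}}$, the inequality $\sum x\le E$ gives
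\begin{equation}\label{eq:rest}
x_j+R-E\le\rho-x_i .
\end{equation}
Together with (\ref{eq:Lambda}), this shows that
\begin{equation}\label{eq:excess}
f_{ij}(x)>0\implies c_i-x_i>(\kappa-1)\rho .
\end{equation}

\emph{No claimant receives two positive transfers.}
Suppose that $f_{ij}(x)>0$ and $f_{kj}(y)>0$, where $S=\{i,j,k\}$ has three elements.
Let $\rho$ be as above and $\rho'=\norm{c_{-k-j}-y_{-k-j}}$.
By symmetry assume $\rho\ge\rho'$, and let $v=y-x$.
By (\ref{eq:excess}),
\[
v_i=(y_i-c_i)+(c_i-x_i)>(\kappa-1)\rho-\rho'\ge2L\rho .
\]
Also $y_k<c_k$ by (\ref{eq:excess}), so $v_k^+\le|c_k-x_k|$.
Hence $v_k^++\norm{v_{-S}}\le\rho+\rho'\le2\rho$, contrary to separation.

\emph{The transfers $u_{ij}$ and $u_{ji}$ are not both positive.}
Suppose that $f_{ij}(x)>0$ and $f_{ji}(y)>0$.
This time let $\rho'=\norm{c_{-i-j}-y_{-i-j}}$, and put $m_i=c_i\wedge y_i$ and $m_j=c_j\wedge x_j$.
Adding the two inequalities and using convexity, we obtain
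\begin{align*}
\kappa(\rho+\rho')&<\Lambda(c_i+m_j)+\Lambda(m_i+c_j)-\Lambda(c_i+c_j)\\
&\le\Lambda(m_i+m_j)\le(y_i+x_j+R-E)^+ .
\end{align*}
Let $v=y-x$.
By (\ref{eq:rest}) and its analogue for $y$, the number $y_i+x_j+R-E$ is at most $v_i+\rho$ and at most $-v_j+\rho'$.
Thus $v_j<0$ and $v_i>(\kappa-1)(\rho+\rho')\ge L\norm{v_{-i-j}}$.
This contradicts separation for any triple $S$ containing $i$ and $j$.

\emph{The award $z_i$ is nondecreasing in $c_i$.}
Since $\theta\sum c=d$, we have
\[
z_i=(c_i-d)+\sum_{j\ne i}(\theta c_j-u_{ij}+u_{ji}),
\]
and $c_i-d$ is nondecreasing in $c_i$.
Fix $j$, and regard the summand $s=\theta c_j-u_{ij}+u_{ji}$ as a function of $c_i$.
It lies between
\[
s^-=\theta c_j-u_{ij}\quad\text{and}\quad s^+=\theta c_j+u_{ji}.
\]
The function $s^-$ is the minimum of $\theta c_j$ and the functions
\[
\Lambda(c_i+c_j)-\Lambda\bigl(c_i+(c_j\wedge x_j)\bigr)+\kappa\norm{c_{-i-j}-x_{-i-j}}\qquad(x\in W_E),
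\]
so it is nondecreasing by convexity.
The function $s^+$ is the maximum of $\theta c_j$ and the functions
\[
\Lambda\bigl(c_j+(c_i\wedge x_i)\bigr)-\kappa\norm{c_{-i-j}-x_{-i-j}}\qquad(x\in W_E),
\]
so it is nondecreasing too.

Let $t<t'$ be two values of $c_i$.
If $u_{ji}(t)=0$, then $s(t)=s^-(t)\le s^-(t')\le s(t')$.
If $u_{ij}(t')=0$, then $s(t)\le s^+(t)\le s^+(t')=s(t')$.
Otherwise, the disjoint open sets $\{u_{ji}>0\}$ and $\{u_{ij}>0\}$ both meet $[t,t']$, so both transfers vanish at some intermediate $t''$.
The two preceding cases then give $s(t)\le s(t'')\le s(t')$.

\emph{The function $z$ is a rule.}
Each $j$ receives at most one positive transfer, so $z_j\le c_j$ by (\ref{eq:cap}).
If $c_i=0$, then $i$ makes no transfer by (\ref{eq:excess}), so $z_i\ge0$.
Monotonicity extends this to all $c_i$.

\emph{The rule is strategy-free on $W$.}
Let $c_{-i}=x_{-i}$ with $x\in W_E$.
We may assume $x\ne0$ and $d>0$.
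For each $j\ne i$ we have $f_{ij}(x)=\theta c_j>0$, so $u_{ij}=\theta c_j$.
By the first two steps, $j$ makes no transfer to a third claimant and none to $i$.
Hence $z_j=c_j$.
\end{proof}

It remains to find large separated sets.
One construction serves all our theorems.

\begin{lem}\label{lem:code}
Let $r\ge2$ and $n\ge2r$.
There is a constant $B\ge1$ such that, for each integer $q\ge1$, some set $\Gamma\subseteq H\cap\Z^N\cap[-Bq^2,Bq^2]^N$ has the following properties.
\begin{enumerate}
\item[(a)] $|\Gamma|\ge q^{2n-2r-1}$.
\item[(b)] Every point of $H\cap[-q^2,q^2]^N$ is within $Bq$ of $\Gamma$.
\item[(c)] $\Gamma+\R\one$ is $(r,Bq)$-separated.
\item[(d)] Let $v=g'-g+t\one+\xi$, where $g,g'\in\Gamma$ are distinct, $t\in\R$, and $\norm{\xi}\le1/8$.
If $|S|=r$ and $\norm{v_{-S}}\le1/8$, then the coordinates $v_i$ with $i\in S$ are all at least $1/2$ or all at most $-1/2$.
\end{enumerate}
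\end{lem}

\begin{proof}
Throughout, $p$ ranges over the polynomials of degree at most $2r-2\le n-2$.
Their finite differences of order $n-1$ vanish, so
\[
\sum_{k\in N}\gamma_kp(k)=0,\qquad\text{where }\gamma_k=(-1)^k\binom{n-1}{k-1}\ne0 .
\]
By Lagrange interpolation at $1,\dots,n$, there are rationals $\beta_k$ such that $\sum_kp'(k)=-\sum_k\beta_kp(k)$ for all $p$.
Let $V$ be the space of pairs $(h,l)\in\R^N\times\R^N$ with
\begin{equation}\label{eq:check}
\sum_{k\in N}\bigl(h_kp'(k)+(\beta_kh_k+\gamma_kl_k)p(k)\bigr)=0\qquad\text{for all }p .
\end{equation}
It contains $(\one,0)$ and $(0,\one)$.
The vectors $h$ and $l$ will be the high and low digits of the points of $\Gamma$.

Let $|S|=r$ and $j\in S$, and consider $(h,l)\in V$ with $h_{-S}=0$.
For $i\in S\setminus\{j\}$, substitute
\[
p(t)=(t-i)(t-j)\prod_{k\in S\setminus\{i,j\}}(t-k)^2
\]
in (\ref{eq:check}).
This polynomial vanishes on $S$.
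Its derivative vanishes on $S\setminus\{i,j\}$ and takes nonzero values of opposite signs at $i$ and $j$.
Therefore
\[
h_i=\alpha_ih_j+O(\norm{l_{-S}}),\qquad\text{where }\alpha_i=-p'(j)/p'(i)>0 .
\]
Set $\alpha_j=1$.
For any $i\in S$, substituting $p(t)=\prod_{k\in S\setminus\{i\}}(t-k)$ now gives $l_i=O(|h_j|+\norm{l_{-S}})$.
Hence there is a constant $J_0$ such that, for $J\ge J_0$, the vector $v=Jh+l$ satisfies
\begin{equation}\label{eq:sign}
v_i=J\tilde\alpha_ih_j+O(J\norm{v_{-S}})\quad\text{for some }\tilde\alpha_i\in[\alpha_i/2,2\alpha_i]\qquad(i\in S).
\end{equation}

We next choose integer points of $V$.
By the Vandermonde determinant, the map $l\mapsto(\sum_k\gamma_kl_kk^s)_{s=0}^{2r-2}$ has rank $2r-1$ on $H$.
So there is a rational linear map $T\colon H\to H$ with $(h,Th)\in V$ for all $h\in H$.
There are also independent integer vectors $l^1,\dots,l^{n-2r}\in H$ with $(0,l^s)\in V$.
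Let $a_0$ be a positive integer that clears the denominators of $T$, and consider the pairs
\[
h\in H\cap a_0\{-q,\dots,q\}^N,\qquad l=Th+\sum_{s=1}^{n-2r}a_sl^s\quad(a_s\in\{1,\dots,q\}).
\]
They satisfy $\norm{l}\le B_0q$ for some integer constant $B_0\ge J_0\vee1$.
Put $J=4B_0q$, and let $\Gamma$ consist of the points $Jh+l$.
These have norm $O(q^2)$.
Distinct pairs give distinct points, which proves (a).
The points $Jh$ form a grid of mesh $O(q)$ extending over $H\cap[-q^2,q^2]^N$, which proves (b).

Any difference of two points of $\Gamma+\R\one$ has the form $v=Jh+l+t\one$, where $(h,l)\in V$, the vector $h$ is integral, and $\norm{l}\le J/2$.
If $h_{-S}$ is not constant, then $\norm{v_{-S}}\ge J/2$.
Any two coordinates of $v$ differ by $O(q^2)$, so in this case $|v_i|=O(q)\norm{v_{-S}}$.
If $h_{-S}$ has the constant value $s$, replace $(h,l)$ by $(h-s\one,\,l+(Js+t)\one)\in V$.
Then (\ref{eq:sign}) applies.
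Using it for $j$ and then for $i$ gives
\[
v_i\le4\alpha_iv_j^++O(q)\norm{v_{-S}} .
\]
This proves (c).

In (d), every coordinate of $(g'-g)_{-S}$ is an integer within $1/4$ of $-t$.
So for some integer $t_0$ with $|t-t_0|\le1/4$, the integer vector $v^0=g'-g+t_0\one$ vanishes outside $S$.
It is nonzero, because $g$ and $g'$ are distinct points of $H$.
It falls under the second case above, so by (\ref{eq:sign}) its coordinates in $S$ are nonzero and have a common sign.
Each coordinate of $v$ is within $3/8$ of that of $v^0$, which proves (d).
\end{proof}

\begin{thm}\label{thm:net}
Let $K\subseteq\Delta$ be compact with nonempty interior, and let $\delta>0$ be sufficiently small in terms of $K$.
\begin{enumerate}
\item If $n\ge4$, some homogeneous $O(1/\delta)$-Lipschitz rule is strategy-free on a $\delta$-net of $K$.
If $n\ge6$, it can also be taken claims monotonic.
\item If $n=5$, some homogeneous, claims monotonic, Lipschitz rule is strategy-free on a $\delta$-net of $K$.
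No bound on its constant is asserted.
\item Every $L$-Lipschitz rule that is strategy-free on a $\delta$-net of $K$ has $L=\Omega(1/\delta)$.
\item If $n=3$, no rule is strategy-free on a $\delta$-net of $K$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $M$ with $K\subseteq\omega(H\cap[-M,M]^N)$.
Take $\Gamma$ from Lemma~\ref{lem:code}, with $r=2$ if $n\in\{4,5\}$ and $r=3$ if $n\ge6$.
The set $G=Mq^{-2}\Gamma$ lies in $[-BM,BM]^N$, which does not depend on $q$.
So $W=\omega(G)$ is an $O(1/q)$-net of $K$, and $\cone W$ is $(r,O(q))$-separated by Lemma~\ref{lem:log}.
The first part follows from Lemmas~\ref{lem:rule} and~\ref{lem:mono}, with $q$ of order $1/\delta$.

For the second part, take a finite $\delta$-net $W$ in general position, so that each ratio $w_k/w_{k'}$ with $k\ne k'$ is injective on $W$.
For $w,w'\in W$ and $|S|=3$, the map $v\mapsto v_{-S}$ is then injective on the span of $w$ and $w'$.
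Hence $\cone W$ is $(3,L)$-separated for some $L$, and Lemma~\ref{lem:mono} applies.

For the last two parts, fix $x,y\in K$ with $y-x=a(e_1-e_2)$ and $a>0$.
If $z$ is $L$-Lipschitz and strategy-free on a $\delta$-net, Lemma~\ref{lem:basic} gives
\[
a\le D_z(x)+D_z(y)\le2(L+1)\delta .
\]
Thus $L\ge a/(4\delta)$ once $\delta\le a/4$.
If $n=3$ and $\delta$ is small, any $\delta$-net contains weights $x',y'$ near $x,y$ with
\[
y'_1/x'_1>y'_3/x'_3>y'_2/x'_2 .
\]
Rescale $y'$ so that the third coordinates agree.
Lemma~\ref{lem:basic}(1) then shows that the diversion is positive at one of these two weights.
\end{proof}

\begin{rem*}
Being Lipschitz uniformly in $E$, our rules are continuously strategy-free, in the sense of \cite{Yamamoto}, at every weight of the net.
For $n\ge5$, the claims monotonic ones satisfy, at all those weights at once, every hypothesis of his characterization of $\CEA^w$ except that of being separable directional.
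\end{rem*}

In the model of \S~\ref{sec:model}, the Theorem says that rounding on the scale $1/L$ is enough to make an $L$-Lipschitz rule nearly immune to inflation.
Rounding on a much smaller scale is not enough.

\begin{cor}\label{cor:cournot}
Let $n\ge4$, and let $K$ and $\delta$ be as in Theorem~\ref{thm:net}.
\begin{enumerate}
\item Let $z$ be the rule of Theorem~\ref{thm:net}(1).
In every linear Cournot market with $[c^*]\in K$ and $E\ge\lambda:=\sum c^*$, some order profile $x$ has $\sum x=\lambda$ and $\norm{x-c^*}\le\delta\lambda$, and no retailer can gain more than $\delta^2\lambda^2/16$ by deviating from it.
\item There is $\eta>0$, depending only on $K$, with the following property.
For every $L$-Lipschitz rule, there is a linear Cournot market with $c^*\in K$ and $E=1$ in which, at every order profile within $\eta/L$ of $c^*$, some retailer can gain at least $\eta$.
\end{enumerate}
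\end{cor}

\begin{proof}
For the first part, let $x=\lambda w$, where $w$ is a weight of the net within $\delta$ of $[c^*]$.
A deviation by $i$ yields an allocation $(t,x_{-i})$, and her payoff is then $t(c_i^*+x_i-t)\le(c_i^*+x_i)^2/4$.
Her payoff at $x$ is $x_ic_i^*$, so she gains at most $(c_i^*-x_i)^2/4$.
Since $\sum x=\sum c^*$, we have $|c_i^*-x_i|\le\delta\lambda/2$.

For the second part, take $x,y,a$ as in the proof of the Theorem, and put $\eta=a(x_1\wedge y_2)/10$.
The claims $\hat c=x+ae_1=y+ae_2$ have deficit $a$, so retailer $1$ or $2$ loses at most $a/2$.
By symmetry assume that retailer $1$ does, and take the market with $c^*=x$.
Then
\[
\pi_1(z(1,\hat c))=x_1z_1(1,\hat c)\ge\pi_1(x)+ax_1/2 .
\]
If $\norm{c-x}\le\eta/L$, then $z(1,c)$ is within $\eta$ of $x$, and $z(1,(\hat c_1,c_{-1}))$ is within $\eta$ of $z(1,\hat c)$.
The payoff $\pi_1$ is $2$-Lipschitz on allocations of total at most $1$.
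Ordering $\hat c_1$ therefore gains at least $ax_1/2-4\eta\ge\eta$.
\end{proof}

We turn to approximate strategy-freedom.
Normalize the volume of $\Delta$ to $1$.
Let $F_n(\epsilon)$ be the supremum of the volumes of Borel sets $W\subseteq\Delta$ such that one rule is $\epsilon$-strategy-free$^w$ for all $w\in W$.
The null-set result says that $F_n(0)=0$.

For comparison, $\CEA^w$ awards at least $w_iE$ to a claimant $i$ who claims $E$.
Its diversion at $w'$ is therefore at least $\max_i(w_i-w'_i)$, and it is $\epsilon$-strategy-free only on a set of volume $O(\epsilon^{n-1})$.

The following count connects $F_n$ with tripods.

\begin{lem}\label{lem:count}
Let $n\ge4$, and let $A\subseteq H\cap\Z^N$ lie in an axis-parallel cube of integer side $m$.
Suppose that no two points of $A$ differ by a vector in $ae_i-be_j+\R\one$ with $i\ne j$ and $a,b>0$.
Then $|A|\le n(2m+1)^{n-4}\tau(2m+1)$.
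\end{lem}

\begin{proof}
Call $i$ an \emph{exit} of $g\in A$ if $g+ae_i\in A+\R\one$ for some $a>0$.
By hypothesis, no point has two exits.
So $A$ is covered by the sets $A_k$ of points with no exit other than $k$.

Represent $g\in A_k$ by $g-g_k\one$.
This representation is injective, and each coordinate ranges over at most $2m+1$ consecutive integers.
Choose three indices other than $k$, and fix the remaining $n-4$ coordinates other than $k$.
Two of the resulting triples cannot differ in exactly one coordinate, since that coordinate would be an exit.
Nor can they differ in exactly two coordinates with opposite signs.
Hence the triples are $2$-comparable, and $|A_k|\le(2m+1)^{n-4}\tau(2m+1)$.
\end{proof}

\begin{thm}\label{thm:volume}
For each $n\ge4$, as $\epsilon\to0$,
\[
F_n(\epsilon)=\Omega(\epsilon^{3/2})\qquad\text{and}\qquad F_n(\epsilon)=o(\epsilon).
\]
The lower bound is attained by homogeneous Lipschitz rules, which depend on $\epsilon$.
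For sets $W$ inside a fixed compact subset of $\Delta$, the upper bound takes the form $O(\epsilon^3\tau(\lceil1/\epsilon\rceil))$.
\end{thm}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{lem:code} with $r=2$ and $q=\lceil\epsilon^{-1/2}\rceil$.
Let
\[
G=q^{-2}\bigl(\Gamma+\{\xi\in H\mid\norm{\xi}\le1/16\}\bigr),\qquad W=\omega(G).
\]
The set $G$ lies in a compact set independent of $q$ and is a disjoint union of at least $q^{2n-5}$ balls.
So $W$ has volume $\Omega(q^{2n-5}q^{-2(n-1)})=\Omega(\epsilon^{3/2})$.

Let $x,y\in W_1$, and suppose that $v=y-x$ has $v_{-i-j}=0$ and $v_i>0>v_j$.
Then $x$ and $y$ are positive, and
\[
q^2(\log y-\log x)=g'-g+t\one+\xi
\]
for some $g,g'\in\Gamma$, $t\in\R$, and $\xi$ with $\norm{\xi}\le1/8$.
Property (d) forces $g=g'$.
Hence $|t|\le1/8$, and $v_i\le\log y_i-\log x_i\le1/(4q^2)<\epsilon$.
Consequently, $\norm{v_{-i-j}}$ is bounded away from zero on the compact set of those $v\in W_1-W_1$ with $v_i\wedge(-v_j)\ge\epsilon$.
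So (\ref{eq:weak}) holds for some $L$, and Lemma~\ref{lem:rule} gives the lower bound.

Conversely, let $G\subseteq H\cap[-M,M]^N$ be a Borel set with $D_z\le\epsilon$ on $\omega(G)$, and put $s=3C_M\epsilon$.
If two points of a translate of the lattice $s(H\cap\Z^N)$ differ by $ae_i-be_j+t\one$, then $t$, $a$, and $b$ are multiples of $s$.
By Lemma~\ref{lem:basic}(2), this cannot happen within $G$ with $a,b>0$.
Lemma~\ref{lem:count} therefore applies to the points of $G$ in each translate, with $m=\lceil2M/s\rceil$.
Averaging over the translates bounds the volume of $G$ by a constant times
\[
s^{n-1}(2m+1)^{n-4}\tau(2m+1)=O\bigl(\epsilon^3\tau(\lceil1/\epsilon\rceil)\bigr).
\]
This is $o(\epsilon)$ by Fact~\ref{fact:tripod}.

It remains to treat the boundary of $\Delta$.
Let $D_z\le\epsilon$ on a Borel set $W$, let $\beta>0$, and let $i,j,k$ be distinct.
By Lemma~\ref{lem:basic}(1), each line in the direction $e_i-e_j$ meets $W$ in a set of diameter $O(\epsilon)$.
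By Fubini's theorem, the part of $W$ with $w_k<\beta$ has volume $O(\beta\epsilon)$.
The weights with all coordinates at least $\beta$ form a compact set.
Hence $\limsup_{\epsilon\to0}F_n(\epsilon)/\epsilon=O(\beta)$, and $\beta$ is arbitrary.
\end{proof}

Before passing to weights, \cite{Yamamoto} considers a condition $Q(x,z)$ on a single equilibrium vector $x$.
In the simplified form that he derives, it says that $D^\circ_z(x)=0$.
For its approximate version, the tripod bound is exact.

\begin{prop}\label{prop:tripod}
Let $n=4$.
The supremum of the volumes of Borel sets $U\subseteq[1,2]^4$ on which $D^\circ_z\le\epsilon$ for a single rule $z$ is $\Theta(\epsilon^3\tau(\lceil1/\epsilon\rceil))$ as $\epsilon\to0$.
\end{prop}

\begin{proof}
Let $m=\lceil1/\epsilon\rceil$.
By Lemma~\ref{lem:basic}(1), no two points of $U$ in a translate of $17\epsilon\Z^4$ differ by $ae_i-be_j$ with $i\ne j$ and $a,b>0$.
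Define exits as in Lemma~\ref{lem:count}, without the multiples of $\one$.
The points with no exit other than $k$ and with a given $k$th coordinate yield a $2$-comparable set.
So each translate contains at most $4m\tau(m)$ points of $U$, and averaging gives the upper bound.

For the lower bound, let $A\subseteq\{1,\dots,m\}^3$ be $2$-comparable of size $\tau(m)$, and let
\[
U=\bigl\{x\in(1,2]^4\bigm|(\lceil m(x_k-1)\rceil)_{k=1}^3\in A\bigr\}.
\]
Its volume is $\tau(m)/m^3$.
If two points of $U$ differ by $ae_i-be_j$ with $i\ne j$ and $a,b>0$, their triples must coincide, so $a\wedge b<\epsilon$.
In a given problem, call $i$ a \emph{suspect} if $c_{-i}=x_{-i}$ for some $x\in U$ with $\sum x\le E$.
In that case $c_i-x_i\ge d$, so there is at most one suspect when $d>\epsilon$.
Let $z$ charge the whole deficit to the suspect if there is exactly one, and let $z$ be proportional otherwise.
Then $D^\circ_z\le\epsilon$ on $U$.
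\end{proof}

\citet[Theorem~1.14]{GL} show that $\tau(m)\ge m^{1.546}$ for arbitrarily large $m$.
The volume in the Proposition is therefore $\Omega(\epsilon^{1.454})$ along a sequence of $\epsilon$ tending to zero.

\section{Concluding remarks}\label{sec:conclusion}

With four or more retailers, one Lipschitz rule can protect a rounded version of every equilibrium whose shares lie in a given compact set and whose total does not exceed the stock.
The finest possible rounding is inversely proportional to the Lipschitz constant.
This answers a worst-case version of the question of \cite{Yamamoto} on incentives under misestimated weights, for linear Cournot markets.
Like the axiom itself, the result concerns the existence of a stable order profile.
It does not exclude other equilibria, and it requires the retailers to coordinate on a point of the net.

Three questions remain open.
Can a claims monotonic rule be strategy-free on an arbitrarily fine net when $n=4$?
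Can it have Lipschitz constant $O(1/\delta)$ when $n=5$?
Finally, is $3/2$ the true exponent of $F_n$?
Proposition~\ref{prop:tripod} shows that, for $n=4$, a proof of this would have to use scale invariance.

\appendix

\section{Lipschitz rules strategy-free on fractal sets}
\renewcommand{\thethm}{A.\arabic{thm}}

The nets constructed in Theorem~\ref{thm:net} are finite.
Repeating the construction at every scale, as in the product argument of \citet[Lemma~1.7]{GL}, gives much larger sets.

\begin{prop}
Let $n\ge4$.
\begin{enumerate}
\item For every $\eta>0$, some homogeneous Lipschitz rule is strategy-free on a compact set of weights of Hausdorff dimension at least $n-5/2-\eta$.
\item Every compact set of weights on which a Lipschitz rule is strategy-free has Hausdorff dimension strictly less than $n-2$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{lem:code} with $r=2$.
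Put $\phi=1/(40nBq^2)$ and
\[
G=\Bigl\{\sum_{s\ge0}\phi^sg^{(s)}\Bigm|g^{(s)}\in\Gamma\Bigr\}.
\]
Two sums whose digits first differ at position $s$ have difference $\phi^s(g'-g+\xi)$, with distinct $g,g'\in\Gamma$ and $\norm{\xi}\le1/8$.
In particular, $G$ is the disjoint union of $|\Gamma|$ copies of itself scaled by $\phi$.
A compact set with this property has Hausdorff dimension $\log|\Gamma|/\log(1/\phi)$ \citep{Hutchinson}.
By (a), this is at least $n-5/2-\eta$ for large $q$.

Up to a positive factor, a difference $v$ of two points of $G+\R\one$ is either $t\one$ or $g'-g+t\one+\xi$ as above.
In the former case, (\ref{eq:sep}) holds with $L=1$.
In the latter, $|v_i|\le\norm{v_{-i-j}}+O(q^2)$, and (d) shows that $\norm{v_{-i-j}}>1/8$, or $v_j\ge1/2$, or $v_i<0$.
Each alternative gives (\ref{eq:sep}) with $L=O(q^2)$.
Lemmas~\ref{lem:log} and~\ref{lem:rule} now prove the first part.

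For the second, let $z$ be Lipschitz and strategy-free on $\omega(G)$, where $G\subseteq H\cap[-M,M]^N$.
Take an axis-parallel subcube of $H\cap[-M,M]^N$ of side $s$, and cut it into $m^{n-1}$ equal cubic cells.
By Lemma~\ref{lem:basic}(3), the center $g$ of a cell that meets $G$ has $D_z(\omega(g))\le Cs/m$, where $C$ does not depend on $s$ or $m$.
Fix an integer $k>2C_MC$, and group these centers by the residues modulo $k$ of their integer indices.
By Lemma~\ref{lem:basic}(2), each group satisfies the hypothesis of Lemma~\ref{lem:count} after translation and rescaling.
So at most
\[
k^{n-1}n(2m+1)^{n-4}\tau(2m+1)
\]
cells meet $G$.
By Fact~\ref{fact:tripod}, we can fix $m\ge2$ for which this number is at most $m^{n-2}/2$.
Iterating $t$ times covers $G$ by at most $(m^{n-2}/2)^t$ cubes of side $2Mm^{-t}$.
Its dimension is therefore at most $n-2-\log2/\log m$.
\end{proof}

\end{document}
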